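\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Short coupling proofs for two-level scheduling\\ in redundancy systems with i.i.d.\ copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider cancel-on-complete redundancy with independent and identically distributed (i.i.d.) copies, strict preemptive priorities among job classes, and size-unaware, non-preemptive service within each class. Anton, Righter and Verloop proved that, in any topology, FCFS is the stochastically optimal order within classes when service times are New-Worse-than-Used. We prove this with one explicit coupling, without job interchanges or a separate treatment of idling. Reversing one inequality shows that, for New-Better-than-Used service times, every non-idling order is at least as good as FCFS. This extends their two-server comparison of random order of service (ROS) with FCFS to all topologies, as they conjectured. We also give short proofs of their two results on the choice of priorities with i.i.d.\ copies. For identical copies, an example with a non-empty initial state shows that the stochastic comparison of ROS with FCFS can fail.
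\end{abstract}

\noindent\textit{Key words:} redundancy, scheduling, coupling, stochastic order.

\section{Introduction}

In a cancel-on-complete redundancy system, a job places a copy at each of its compatible servers and leaves when one of these copies finishes. Running several copies of one job together may shorten its service or may waste capacity. Which effect dominates depends on the service time distribution.

Anton, Righter and Verloop \cite{ARV} study this trade-off for two-level policies $\Pi_1$-$\Pi_2$. The first level ranks the job classes, for example Least-Redundant-First (LRF) or Most-Redundant-First (MRF). The second level selects a job within a class, for example First-Come-First-Served (FCFS) or Random-Order-of-Service (ROS). Their central optimality theorem for non-exponential service times is \cite[Proposition~3]{ARV}: with i.i.d.\ New-Worse-than-Used (NWU) copies, FCFS is the best second level, for every topology and every $\Pi_1$. The main purpose of this note is to give a simpler proof of that theorem. We also treat the three comparisons for i.i.d.\ copies listed in the abstract of \cite{ARV}.

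\subsection{Related work}

Koole and Righter \cite{KR} proved the NWU theorem for one job class, and the proof in \cite{ARV} adapts their interchange argument. It exchanges two jobs at one decision epoch, matches up the surviving job, and inserts idle time to bring the two systems back together. This step is repeated until FCFS is reached. A second argument, with four cases, then removes the idling. For New-Better-than-Used (NBU) service times, \cite{ARV} uses another interchange and explains why it is limited to two servers.

The closest predecessor of our method is due to Sun, Koksal and Shroff \cite[Lemma~2 and Appendix~L]{SKS}. For a common pool of servers and absolutely continuous NWU service times, they compare successive completion times under two policies by bounding the remaining service times after each completion. We apply this idea to each class separately. The additional point is that the interaction between classes works in the right direction: an earlier departure in one class can only free servers for the others. The representation of a service time by its cumulative hazard and an exponential threshold is classical; see \cite{BP,SS}.

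The optimality of LRF-FCFS in nested systems with exponential service times is due to Gardner et al.\ \cite{GHHR}, and \cite{ARV} invokes it to cover other second-level policies. The idea of comparing the numbers of jobs in nested subsystems comes from \cite{GHHR,GHR}.

\subsection{Contributions}

Table~\ref{tab} lists the results. Our main contribution is the common proof of Propositions~\ref{nwu} and~\ref{nbu}. We attach the randomness to the triple (class, number of past departures of that class, server), run both policies unchanged, and examine the first departure at which the claimed order would fail. No intermediate policy is built, so there is nothing to iterate and no idle time to remove. The order is obtained class by class, and the service time distribution may have atoms.

For Propositions~\ref{exp} and~\ref{var} we claim no new method. The first is proved directly, without appeal to \cite{GHHR}. The second is a shortened form of the computation in \cite{ARV}, and is the only place where we use outside results, namely textbook facts on the $M/G/1$ queue. We do not address the partial description of optimal idling policies for NBU service times in \cite{ARV}.

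\begin{table}[ht]
\centering
\caption{Results for i.i.d.\ copies. Here $\pi\succeq\pi'$ means that the non-idling policy $\pi$ is at least as good as $\pi'$. The order is stochastic, except in the third row, which compares stationary means.}
\label{tab}
\smallskip
\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Service times & Topology & Result & Here & In \cite{ARV}\\
\hline
Exponential & Nested & LRF-$\Pi_2\succeq\pi$ & Prop.~\ref{exp} & Prop.~2\\
NWU & General & $\Pi_1$-FCFS $\succeq\Pi_1$-$\Pi_2$ & Prop.~\ref{nwu} & Prop.~3\\
Mixture, $q\to0$ & Extended $W$ & MRF-FCFS $\succeq$ LRF-FCFS & Prop.~\ref{var} & Prop.~5\\
NBU & General & $\Pi_1$-$\Pi_2\succeq\Pi_1$-FCFS & Prop.~\ref{nbu} & Conj.~9; cf.\ Cor.~8\\
\hline
\end{tabular}
\end{table}

\section{Model description}

The set of servers is $S=\{1,\dots,K\}$, and server $s$ works at speed $\mu_s>0$. A class is a non-empty subset of $S$, and $\mathcal C$ is the set of classes. Jobs of class $c$ arrive in a Poisson stream of rate $\lambda_c$, independently over classes, and have one copy at each $s\in c$. When a copy completes, its job departs and its other copies are removed. Except in Section~\ref{sec:id}, all copy sizes are independent of each other and of the arrivals, and are distributed as $X\ge0$, with $\bar F(x)=\Prob(X>x)$. Systems being compared start with the same finite, possibly empty, set of unstarted jobs.

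The topology is \emph{nested} if, of any two intersecting classes, one contains the other. The \emph{extended $W$-model} has $K\ge2$ and classes $\{1\},\dots,\{K\}$ and $S$. The case $K=2$ is the $W$-model.

A policy may use the past and independent randomization, but it does not see the sizes of unfinished copies. A two-level policy $\Pi_1$-$\Pi_2$ obeys two further rules.
\begin{itemize}
\item Under $\Pi_1$, each server has a fixed strict ranking of its classes and may serve only the highest ranked class present. Preempted work is kept. Rankings may differ between servers. In a nested topology, LRF ranks classes with fewer servers higher, and MRF does the opposite.
\item Under $\Pi_2$, a server that has started a job serves no other job of that class until the started job has departed.
\end{itemize}
A policy is \emph{non-idling} if every server works whenever a compatible job is present. FCFS and ROS are non-idling unless we say otherwise.

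A copy completes only while in service, so a copy of size zero completes on entering service. Simultaneous events are processed one at a time, arrivals first, in a size-unaware order. Let $N^\pi_c(t)$ be the number of class-$c$ jobs under policy $\pi$ after all events at time $t$. We put $\vec N^\pi=(N^\pi_c)_{c\in\mathcal C}$ and $N^\pi=\sum_cN_c^\pi$.

\begin{definition}
We write $\{V(t)\}_{t\ge0}\le_{st}\{V'(t)\}_{t\ge0}$ if the two processes can be coupled so that, almost surely, $V(t)\le V'(t)$ for all $t$. Vectors are compared coordinatewise.
\end{definition}

\begin{definition}
$X$ is NWU if $\bar F(x+y)\ge\bar F(x)\bar F(y)$ for all $x,y\ge0$, and NBU if the reverse inequality holds for all $x,y\ge0$.
\end{definition}

The cumulative hazard $H=-\log\bar F$ is non-decreasing and right-continuous, with values in $[0,\infty]$. We set $H(0-)=0$. Thus NWU means that $H$ is subadditive, and NBU means that $H$ is superadditive.

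\section{Stochastic comparison results}\label{sec:res}

\subsection{I.I.D.\ copies and exponential service times}

With exponential service times, LRF can be compared with every policy, including those that idle, preempt within a class, or share a server among several jobs.

\begin{proposition}\label{exp}
Let the topology be nested and the copies i.i.d.\ exponential. For every non-idling $\Pi_2$ and every policy $\pi$,
\[
\{N^{\text{LRF-}\Pi_2}(t)\}_{t\ge0}\le_{st}\{N^{\pi}(t)\}_{t\ge0}.
\]
\end{proposition}

\noindent\textit{Proof:}
Give the two systems the same arrivals and, at each server $s$, the same Poisson clock of rate $\mu_s/\E(X)$. At a ring, the copy in service at $s$, if any, completes. (If capacity is shared, at most one copy completes, each with probability equal to its share.) By memorylessness, both systems have the correct law. Let primes refer to $\pi$, and put $Z_c=\sum_{d\subseteq c}N_d$. The maximal classes are disjoint, so it suffices to show that $Z_c\le Z'_c$ at all times for all $c\in\mathcal C$.

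Take the first event after which this fails, and a class $c$, minimal under inclusion, for which it fails. The event lowered $Z'_c$ by one and left $Z_c$ unchanged, so it was a ring at some $s\in c$. The maximal proper subclasses of $c$ are disjoint and still satisfy the inequality, so $N_c>N'_c\ge0$. Hence a class-$c$ job was present under LRF at the ring, and $s$ was serving a class contained in $c$. Then $Z_c$ did decrease, a contradiction.\qed

\subsection{I.I.D.\ copies and NWU service times}

Between two consecutive class-$c$ departures, a server works on at most one class-$c$ copy. Under FCFS this copy is always new, whereas under another second-level policy it may be used. For NWU service times the new copy is stochastically shorter, which leads to the main result. Its proof is in Appendix~A.

\begin{proposition}\label{nwu}
Let the topology, the speeds and the first-level policy $\Pi_1$ be arbitrary, and let the copies be i.i.d.\ and NWU. For every second-level policy $\Pi_2$, idling or not,
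\[
\{\vec N^{\Pi_1\text{-FCFS}}(t)\}_{t\ge0}\le_{st}\{\vec N^{\Pi_1\text{-}\Pi_2}(t)\}_{t\ge0}.
\]
In particular, the total numbers of jobs are ordered in the same way.
\end{proposition}

The best first level depends on the variability of $X$. The next result applies in particular when $Y$ is NWU, as assumed in \cite{ARV}. Its conditions on the load and the second moment are those needed for the dedicated queues to have finite means. The proof is in Appendix~A.

\begin{proposition}\label{var}
In the extended $W$-model with i.i.d.\ copies, let $X$ equal $Y/q$ with probability $q$ and $0$ otherwise, where $Y\ge0$, $\E(Y)=1$ and $\E(Y^2)<\infty$. Suppose that all arrival rates are positive and that $\rho_s:=\lambda_{\{s\}}/\mu_s<1$ for all $s$. Then the stationary means (infinite for an unstable system) satisfy
\[
\liminf_{q\to0}\,q\left[\E(N^{\text{LRF-FCFS}})-\E(N^{\text{MRF-FCFS}})\right]>0.
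\]
\end{proposition}

\subsection{I.I.D.\ copies and NBU service times}

For NBU service times the new copy is stochastically longer, and the proof of Proposition~\ref{nwu} yields the opposite order.

\begin{proposition}\label{nbu}
Let the topology, the speeds and the first-level policy $\Pi_1$ be arbitrary, and let the copies be i.i.d.\ and NBU. For every non-idling second-level policy $\Pi_2$,
\[
\{\vec N^{\Pi_1\text{-}\Pi_2}(t)\}_{t\ge0}\le_{st}\{\vec N^{\Pi_1\text{-FCFS}}(t)\}_{t\ge0}.
\]
This remains true if FCFS is allowed to idle.
\end{proposition}

Take $\Pi_2$ to be ROS. In the $W$-model this gives the comparisons of LRF-ROS with LRF-FCFS and of MRF-ROS with MRF-FCFS stated in the abstract of \cite{ARV}. In a general topology it proves \cite[Conjecture~9]{ARV}.

\subsection{Identical copies}\label{sec:id}

Suppose now that all copies of a job have the same size. In \cite[Corollary~15]{ARV}, the stochastic advantage of ROS over FCFS in the $W$-model is also asserted for this case, with a general size distribution. The next example shows that this assertion is false in the sense of Proposition~\ref{nbu}. It says nothing about stationary means or about a system that starts empty.

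\begin{example}
Take the $W$-model under LRF with $\mu_1=1$ and $\mu_2=1/4$. Job sizes are $1$ or $10$ with equal probability. Start with five jobs of class $\{1\}$ and two of class $\{1,2\}$, and let $t=25.5$. Assume first that only class $\{1\}$ has arrivals. Let $a$ be the job that server~2 starts at time $0$, and $b$ the other redundant job. Couple FCFS and ROS so that class $\{1\}$ evolves identically and the sizes $X_a,X_b$ agree.

Server~1 cannot turn to $a$ or $b$ before time $5$. If $X_a=1$, then $a$ leaves at time $4$ and no choice remains. So the systems can differ by time $t$ only if $X_a=10$ and ROS selects $b$ first at server~1. In that case server~2, which needs $40$ time units for $a$, completes nothing by time $t$ under ROS. The ROS system is then empty at $t$ only if no class-$\{1\}$ job is present and server~1 has had $X_a+X_b$ time units free of class $\{1\}$. These conditions make the FCFS system empty as well.

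Next consider the following event, which has positive probability. The five initial dedicated jobs have size $1$, $(X_a,X_b)=(10,1)$, ROS selects $b$, and the only arrival in $(0,t]$ has size $10$ and occurs at a time $u\in(15,15.5)$. Under FCFS, server~1 finishes $a$ at time $15$, server~2 finishes $b$ at time $19$, and the system empties at $u+10<t$. Under ROS, server~1 must do $5+1+10+10=26>t$ units of work. Therefore
\[
\Prob\big(N^{\text{LRF-ROS}}(t)=0\big)<\Prob\big(N^{\text{LRF-FCFS}}(t)=0\big),
\]
which rules out $N^{\text{LRF-ROS}}\le_{st}N^{\text{LRF-FCFS}}$. The inequality persists for small positive $\lambda_{\{2\}}$ and $\lambda_{\{1,2\}}$, since these arrivals change each probability by at most $(\lambda_{\{2\}}+\lambda_{\{1,2\}})t$.
\end{example}

\section{Conclusions}

With i.i.d.\ copies and fixed strict preemptive priorities, FCFS presents every server with a new copy after each departure of a class. This one property makes it the best second-level policy for NWU service times and the worst non-idling one for NBU service times. The argument does not identify the best second-level policy in the NBU case.

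\section*{Appendix}
\subsection*{A: Proofs of Section~\ref{sec:res}}

\noindent\textbf{Proof of Propositions~\ref{nwu} and~\ref{nbu}:}

\smallskip
\noindent\emph{The coupling.}
If $\xi$ is exponential with mean $1$, then $\min\{x\ge0:H(x)\ge\xi\}$ is distributed as $X$. We may therefore give each copy such a threshold $\xi$, and let it complete once it is in service with attained work $x$ satisfying $H(x)\ge\xi$. For an unfinished copy with attained work $a$, the history reveals only that $\xi>h$. Here $h=H(a)$, or $h=H(a-)$ if completion at $a$ has not yet been tested; a new copy has $a=h=0$. Since the policy is size-unaware, the excesses $\xi-h$ of the unfinished copies are, given the history, independent exponentials with mean $1$.

In either system, call \emph{round $n$ of class $c$} the period during which exactly $n$ class-$c$ jobs have departed. Take i.i.d.\ exponentials $\xi_{c,n,s}$ with mean $1$, for $c\in\mathcal C$, $n\ge0$ and $s\in c$, independent of the arrivals and of the policies' randomization. When server $s$ first serves class $c$ in round $n$, whether starting or continuing a copy, reset the threshold of that copy to $h+\xi_{c,n,s}$. This replaces an exponential excess by an exponential that this system has not used before, so the law of the system is unchanged. Run both systems with the same arrivals and the same $\xi_{c,n,s}$.

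\smallskip
\noindent\emph{One round.}
The second level is non-preemptive, so $s$ serves at most one class-$c$ copy in round $n$. Let $a,h$ be the values for that copy at the reset, and let $w$ be the work it has received since. The copy completes, and ends the round, as soon as it is in service with
\begin{equation}\label{rule}
G(w):=H(a+w)-h\ \ge\ \xi_{c,n,s}.
\end{equation}
Under FCFS only the oldest class-$c$ job is served, so every round begins with new copies and $G=H$. Under any second-level policy,
\begin{equation}\label{order}
G\ge H\quad\text{if $X$ is NBU},\qquad\qquad G\le H\quad\text{if $X$ is NWU}.
\end{equation}
Indeed, $H(a-)\le h\le H(a)$. NBU gives $H(a+w)\ge H(a)+H(w)$. NWU gives $H(a+w)\le H(a-)+H(w)$: this is trivial for $a=0$, and otherwise follows by letting $\varepsilon\downarrow0$ in $H(a+w)\le H(a-\varepsilon)+H(w+\varepsilon)$.

\smallskip
\noindent\emph{The first unmatched departure.}
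Let $\pi$ be the policy claimed to be better and $\pi'$ the other one, and let primes refer to $\pi'$. In both propositions $\pi$ is non-idling and, by \eqref{order}, $G\ge G'$ for each triple $(c,n,s)$ used by both systems. It suffices to show that, in every class and by every time, $\pi$ has made at least as many departures as $\pi'$.

Suppose not, and take the first departure under $\pi'$ that $\pi$ fails to match. Say that it ends round $n$ of class $c$, at server $s$ and time $t$. Then $\pi$ has made at most $n$ class-$c$ departures in $[0,t]$.

Consider any moment $u\le t$ of this round at which $s$ serves class $c$ under $\pi'$. All earlier departures were matched. So at time $u$ the system $\pi$ is also in round $n$ of class $c$, has the same positive number of class-$c$ jobs, and has no more jobs than $\pi'$ in any other class. In particular, it has no job that outranks class $c$ at $s$. Being non-idling, $\pi$ also serves class $c$ at $s$ at time $u$.

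Hence the amounts of work that $s$ has given to class $c$ in round $n$ by time $t$ satisfy $w\ge w'$. Taking $u=t$, we also see that under $\pi$ the copy is still in service after all events at time $t$. But
\[
G(w)\ \ge\ G(w')\ \ge\ G'(w')\ \ge\ \xi_{c,n,s},
\]
so by \eqref{rule} that copy has completed, a contradiction.\qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{var}:}
We use the formula for the two-class preemptive priority $M/G/1$ queue with FCFS within classes \cite[Chapter~32]{HB}. Let the high class have arrival rate $\alpha$ and service time $U$, and the low class arrival rate $\beta$ and service time $B$. Put $\sigma=\alpha\E(U)$ and $\rho=\beta\E(B)$. If $\sigma+\rho<1$, the mean number of low-class jobs is
\begin{equation}\label{prio}
\frac{\rho}{1-\sigma}+\frac{\beta\,[\alpha\E(U^2)+\beta\E(B^2)]}{2(1-\sigma)(1-\sigma-\rho)}.
\end{equation}
For $\alpha=0$ this is the Pollaczek--Khinchine formula.

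Under MRF-FCFS, class $S$ forms an $M/G/1$ queue with service time $U=\min_sX_s/\mu_s$. With $Y_s$ i.i.d.\ as $Y$, this is distributed as $q^{-1}\min_sY_s/\mu_s$ with probability $q^K$, and is zero otherwise. As $K\ge2$, we get $\E(U)=O(q)$ and $\E(U^2)=O(1)$, so class $S$ has $O(1)$ jobs on average. Class $\{s\}$ is the low class in \eqref{prio}, with $\alpha=\lambda_S$, $\rho=\rho_s$ and $\E(B^2)=\E(Y^2)/(q\mu_s^2)$. Thus
\[
q\,\E(N^{\text{MRF-FCFS}})\longrightarrow L:=\sum_{s\in S}\frac{\rho_s^2\,\E(Y^2)}{2(1-\rho_s)}.
\]

Under LRF-FCFS, the dedicated classes form independent $M/G/1$ queues. By \eqref{prio} with $\alpha=0$, they alone contribute the same limit $L$. A class-$S$ arrival sees these queues in equilibrium, so it finds all of them busy with probability $\prod_s\rho_s$. Given this, the residual service times are independent, with the equilibrium densities $\Prob(B>x)/\E(B)=q\mu_s\Prob(Y>q\mu_sx)$. They are therefore distributed as $R_s/(q\mu_s)$, where the $R_s$ are i.i.d.\ with density $\Prob(Y>x)$. The arrival waits at least for the shortest of them. Little's law gives
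\[
q\,\E(N_S^{\text{LRF-FCFS}})\ \ge\ \lambda_S\Big(\prod_{s\in S}\rho_s\Big)\,\E\Big(\min_{s\in S}R_s/\mu_s\Big),
\]
and the right-hand side is positive and does not depend on $q$.\qed

\end{document}
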